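# Masked Effects: Minimax Conditional Average Treatment Effect Estimation with Symmetric Convex Outcome Models and No Propensity Model

Claude

*Autonomous unpublished manuscript*

## Abstract

With two treatments, the *conditional average treatment effect* (CATE) is a difference of two regression functions, and it is often much simpler than either. This study determines what that simplicity is worth when nothing is known about the propensity score except overlap. We take fixed, distinct covariates and sub-Gaussian errors with otherwise arbitrary laws. The regressions lie in any symmetric convex class, possibly unbounded, and the CATE lies in any bounded star-shaped class. We call an effect *masked* if the outcome class nearly interpolates a randomly signed and thinned copy of it. In every seminorm, the smallest error that can be guaranteed with probability $1-e^{-H}$ equals the size of the largest masked effect, up to universal constants, once $H$ exceeds a metric entropy of the effect class. For a sparse difference of two dense linear regressions, in any dimension, each unit therefore counts with weight one minus its ridge leverage. Under sparse eigenvalue conditions involving these weights, a Lasso with an added ridge penalty attains the usual sparse rate. For random covariates and fixed overlap, let the effect class have sup-norm entropy exponent $a$ and the outcome class have fat-shattering exponent $b$. Then $b\le a+2$ gives the oracle rate under every covariate distribution. This condition is also necessary when the two exponents are attained on common sets of points.

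## 1 Introduction

The benefit of a drug or a policy to a given individual is summarized by the CATE, the difference $\tau=\mu^1-\mu^0$ between the regressions of two potential outcomes on covariates. Much of the literature starts from the belief that $\tau$ is simpler than $\mu^1$ and $\mu^0$. Its goal is the *oracle rate*, at which $\tau$ could be learned if $\mu^0$ were known (Künzel et al., 2019; Nie and Wager, 2021; Kennedy et al., 2024).

Kato and Imaizumi (2023) pose a demanding form of this question. Their regressions are linear, dense and too high-dimensional to estimate. Only the difference $\theta=\beta^1-\beta^0$ of the coefficients is sparse, which they call *implicit sparsity*. The propensity score is not modeled at all. They interpolate the control outcomes and apply the Lasso to the treated residuals.

Their oracle inequality cannot hold as stated. Suppose that the design matrix $\mathbf X$ has rank $n$, and let $D$ be the treatment vector. Some $v$ solves $\mathbf Xv=D\circ\mathbf X\theta$, where $\circ$ is the entrywise product. Then $(\beta^0+v,\theta)$ and $(\beta^0,2\theta)$ generate the same data, however large $\theta$ is. The gap is in the proof of their Lemma A.1, which treats the projection onto the row space of the control design as the identity.

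The question behind their paper remains. Under overlap alone, when can a simple effect be separated from a complicated baseline, and how accurately? Answers are known for Hölder classes (Gao and Han, 2020; Kennedy et al., 2024; Hou and Li, 2026) and for balls of reproducing kernel Hilbert spaces (Kim, 2026). The guarantees for general classes require an accurate propensity estimate (Foster and Syrgkanis, 2023).

We answer the question for all symmetric convex outcome classes $\mathcal F$ at once. Given an effect $h$, attach random signs to its values at a random subset of the units and set the other values to zero. Let $\Psi(h)$ be the root mean square distance from the resulting vector to $\mathcal F$. When $\Psi(h)$ is small, an unknown propensity score can hide a multiple of $h$ without violating unconfoundedness. When it is large, a linear contrast of the outcomes detects $h$ whatever the baseline is.

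Our contributions are as follows. All assume sub-Gaussian errors and, except for the Lasso bound, bounded effects.

1. **A minimax formula.** Take any fixed design of distinct points, star-shaped effect class, overlap level $\varphi\le1/4$ and seminorm. The minimax error at confidence $1-e^{-H}$ is the size of the largest difference $h$ of effects with $\Psi(h)^2\le H$, up to universal constants. This holds once $H$ exceeds a metric entropy of the effect class (Theorem 6.1). The baseline need not be bounded or learnable.
2. **Implicit sparsity.** In the linear model, the formula reduces to a Gram matrix weighted by one minus the ridge leverages (Theorem 6.2). Under sparse eigenvalue conditions with these weights and fixed overlap, a convex program attains the rate $\sqrt{s\log p/n}$ (Theorem 6.3).
3. **A threshold for random designs.** With fixed overlap, the complexity exponent of the outcome class may exceed that of the effect class by two at no cost in rate. It cannot exceed it by more when the exponents are jointly attained (Theorem 6.6).

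**Organization.** Sections 2 and 3 give the setting and notation. Section 4 defines the model and masked effects, and Section 5 constructs the estimators. Section 6 states the results, and Section 7 discusses related work. The theorems are proved in the appendices.

## 2 Problem Setting

### 2.1 Potential Outcomes

There are $n$ independent units. Unit $i$ has covariates $x_i\in\mathcal X$ and potential outcomes $Y_i^1,Y_i^0\in\mathbb R$. The covariates are fixed and distinct, except in Theorem 6.6.

### 2.2 CATE

For $d\in\{0,1\}$, write $Y_i^d=\mu^d(x_i)+\varepsilon_i^d$ with $\mathbb E\varepsilon_i^d=0$. The target is the function $\tau=\mu^1-\mu^0$. Error is measured in an arbitrary seminorm $\|\cdot\|$, such as an $L^2$ norm, the absolute value at one point, or a norm of a coefficient vector.

### 2.3 Observations

We observe a treatment $D_i\in\{0,1\}$ and the outcome $Y_i=Y_i^{D_i}$.

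**Assumption 2.1 (Unconfoundedness).** For each $i$, $D_i$ is independent of $(Y_i^1,Y_i^0)$.

**Assumption 2.2 (Overlap).** The propensity score $e(x_i)=\mathbb P(D_i=1)$ lies in $[\varphi,1-\varphi]$, where $0<\varphi\le1/4$.

The function $e$ is otherwise arbitrary and unknown, and $\varphi$ may depend on $n$.

## 3 Notation

Inside a Euclidean expression, a function $h$ stands for its vector of values $h_i=h(x_i)$. We write $\|\cdot\|_2$ for the Euclidean norm, $\operatorname{dist}$ for the Euclidean distance, and $\|h\|_n=\|h\|_2/\sqrt n$. With $\varepsilon_i=\varepsilon_i^{D_i}$, the observations satisfy
$$Y=\mu^0+D\circ\tau+\varepsilon .$$
The pseudoinverse is denoted by $\dagger$. Constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ are universal unless stated otherwise.

## 4 Convex Outcome Models with Implicit Structure

### 4.1 Potential Outcome Regression Models

**Assumption 4.1 (Errors).** For all $i$, $d$ and $t\in\mathbb R$, $\mathbb E\exp(t\varepsilon_i^d)\le\exp(t^2/2)$. The law of $\varepsilon_i^d$ may depend on $i$ and $d$.

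**Assumption 4.2 (Implicit structure).** We have $\mu^1,\mu^0\in\mathcal F$ and $\tau\in\mathcal T$ for known classes with the following properties.

- $\mathcal F$ is convex, $\mathcal F=-\mathcal F$, and its value vectors at any finite set of points form a closed set.
- $\mathcal T$ is star-shaped, meaning that $t\mathcal T\subset\mathcal T$ for $t\in[0,1]$. Its members are bounded by one at the design points.

Since $\tau\in2\mathcal F$ in any case, we replace $\mathcal T$ by $\mathcal T\cap2\mathcal F$ and assume $\mathcal T\subset2\mathcal F$.

Let $\mathcal P$ be the set of laws of $(D,Y)$ that satisfy the four assumptions. The minimax error at confidence $1-e^{-H}$ is
$$r^*(H)=\inf\Big\{r:\ \text{some estimator }\hat\tau\text{ has }\sup_{P\in\mathcal P}P\big(\|\hat\tau-\tau\|>r\big)\le e^{-H}\Big\}.$$

Our main example is the **implicitly sparse linear model**. For $R\in(0,\infty]$ and $1\le s\le p/4$, it has $\mu^d(x)=x^\top\beta^d$ on $\mathbb R^p$ with $\|\beta^d\|_2\le R$. The difference $\theta=\beta^1-\beta^0$ lies in
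$$\Theta=\{\theta:\ \|\theta\|_0\le s,\ \|\theta\|_2\le2R,\ \|\mathbf X\theta\|_\infty\le1\}.$$

### 4.2 Masked Effects

Let $\Delta=\mathcal T-\mathcal T$. This set is star-shaped, and its members are bounded by two at the design points. Let $\zeta_1,\dots,\zeta_n$ be independent, with $\mathbb P(\zeta_i=1)=\mathbb P(\zeta_i=-1)=\varphi/2$ and $\zeta_i=0$ otherwise.

**Definition 4.3.** Set
$$\Psi(h)=\big\{\mathbb E\operatorname{dist}^2(\zeta\circ h,\mathcal F)\big\}^{1/2},\qquad 
\mathcal M_H=\{h\in\Delta:\Psi(h)^2\le H\},\qquad 
\omega(H)=\sup_{h\in\mathcal M_H}\|h\|.$$
The members of $\mathcal M_H$ are the *masked effects* at level $H$.

The function $\Psi$ is convex and $\sqrt\varphi$-Lipschitz, and $\Psi(0)=0$. In particular,
$$\Psi(th)\ge t\,\Psi(h)\qquad(t\ge1).\tag{1}$$

The next lemma explains the name.

**Lemma 4.4 (Masking).** There is $c_\varphi\in[1/55,1/5]$ with the following property. For any $\tau,\tau'\in\mathcal T$, there exist

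- a law $P_0\in\mathcal P$ with CATE $c_\varphi\tau'$, which does not depend on $\tau$, and
- a finite mixture $\bar P$ of members of $\mathcal P$, each with CATE $c_\varphi\tau$,

such that $\mathrm{KL}(\bar P\,\|\,P_0)\le\Psi(\tau-\tau')^2/100$.

*Proof.* Let $\pi(-1)=3/4$ and $\pi(0)=\pi(1)=\varphi$. Draw $\zeta_1$, and then $D_1\sim\mathrm{Bernoulli}(\pi(\zeta_1))$. Put $\bar e=\mathbb P(D_1=1)$ and $m_d=\mathbb E[\zeta_1\mid D_1=d]$. We have $\bar e\le11\varphi/8$ and $\mathbb E[\zeta_1D_1]\le-\varphi/4$, so $m_1\le-2/11$. Since $\mathbb E\zeta_1=0$, we also have $m_0>0$. Hence $c_\varphi=(m_0-m_1)/10$ lies in $[1/55,1/5]$.

Let $h=\tau-\tau'$. For each value of $\zeta$, choose $f_\zeta\in\mathcal F$ closest to $\zeta\circ h$. Define $P_\zeta$ by
$$e(x_i)=\pi(\zeta_i),\qquad \mu^0=\frac{f_\zeta-m_0h}{10},\qquad \mu^1=\mu^0+c_\varphi\tau,\qquad \varepsilon_i^d=S_i^d-\frac{(\zeta_i-m_d)h_i}{10}+G_i .$$
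Here $S_i^d\in\{\pm1/2\}$ has mean $(\zeta_i-m_d)h_i/10$, which is at most $2/5$ in absolute value, and $G_i\sim N(0,1/2)$. These variables and the treatments are all independent.

Hoeffding's lemma gives Assumption 4.1. Since $h\in4\mathcal F$ and $\tau\in2\mathcal F$, we have $\mu^0\in\frac12\mathcal F$ and $\mu^1\in\frac9{10}\mathcal F$. Thus $P_\zeta\in\mathcal P$. With $S_i=S_i^{D_i}$, the observations under $P_\zeta$ are
$$Y=c_\varphi D\circ\tau'+S+G+\frac{f_\zeta-\zeta\circ h}{10}.\tag{2}$$

Let $P_\zeta'$ be the law obtained by deleting the last term of (2). Put $\bar P=\mathbb E_\zeta P_\zeta$ and $P_0=\mathbb E_\zeta P_\zeta'$. Under $P_0$, the pairs $(D_i,S_i)$ are independent, $D_i\sim\mathrm{Bernoulli}(\bar e)$, and $\mathbb E[S_i\mid D_i]=0$. So $S_i$ is uniform on $\{\pm1/2\}$ and independent of $D_i$. Therefore $P_0$ is the member of $\mathcal P$ with propensity $\bar e$, $\mu^0=0$, $\mu^1=c_\varphi\tau'$ and errors $S_i+G_i$.

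By joint convexity, $\mathrm{KL}(\bar P\|P_0)$ is at most the average divergence given $(\zeta,D,S)$. This is a divergence between Gaussians with covariance $I/2$, and it equals $\|f_\zeta-\zeta\circ h\|_2^2/100$. ∎

Here $\zeta$ is part of the parameter and is not an unobserved confounder. Each $P_\zeta$ satisfies unconfoundedness exactly.

## 5 Contrasts for CATE Estimation

### 5.1 Estimation Strategy

We do not estimate the baseline. For each candidate error $u\in\Delta$, we build one contrast that separates $D\circ u$ from all differences of baselines. Convexity makes a single contrast sufficient, so the union bound runs over effects only.

**Assumption 5.1 (Confidence level).** We have $H\ge3$, and $\mathcal M_H$ can be covered by at most $e^H$ Euclidean balls of radius $\sqrt H/8$.

It suffices that $H=n\rho^2\ge3$ and that $\Delta$ be covered by $e^{n\rho^2}$ balls of $\|\cdot\|_n$-radius $\rho/8$. This is the classical entropy equation for the oracle rate $\rho$ (Birgé, 1983).

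### 5.2 The Contrast Estimator

**(I) Net.** Choose $\mathcal N\subset\Delta$ with $|\mathcal N|\le e^H$ such that every member of $\Delta\cap100\mathcal M_H$ is within distance $25\sqrt H$ of $\mathcal N$. To obtain one, dilate the balls of Assumption 5.1 by $100$ and pick a point of $\Delta$ in each ball that contains one.

**(II) Contrasts.** For $u\in\mathcal N$, let $g_u$ be the Euclidean projection of $D\circ u$ onto $2\mathcal F$. Let $w_u$ be the unit vector in the direction of $D\circ u-g_u$, or zero if this difference vanishes. Put $b_u=\langle w_u,g_u\rangle/2$. The projection property and symmetry give
$$b_u=\sup_{f\in\mathcal F}|\langle w_u,f\rangle|,\qquad \langle w_u,D\circ u\rangle-2b_u=\operatorname{dist}(D\circ u,2\mathcal F).\tag{3}$$

**(III) Estimator.** Let $\hat\tau$ be any member of $\mathcal T$ with
$$|\langle w_u,\,Y-D\circ\hat\tau\rangle|<b_u+3\sqrt H\qquad\text{for all }u\in\mathcal N,\tag{4}$$
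or zero if there is none. For measurability, take the first solution in a countable subset of $\mathcal T$ whose value vectors are dense.

### 5.3 The Ridge CATE Lasso

The contrast estimator takes exponential time in general. For linear models we also study the convex program
$$(\hat\beta^0,\hat\theta)\in\arg\min_{\beta,\theta}\Big\{\|Y-\mathbf X\beta-D\circ\mathbf X\theta\|_2^2+\lambda\|\beta\|_2^2+2\lambda_1\|\theta\|_1\Big\}.\tag{5}$$
With $\lambda=0$, this is the joint criterion that Kato and Imaizumi write down before passing to their two-step estimator.

## 6 Theoretical Results

We begin with fixed designs. The main theorem is proved in Appendix A.

**Theorem 6.1 (Minimax error).** Under Assumptions 2.1, 2.2, 4.1, 4.2 and 5.1, for every seminorm,
$$\frac{\omega(H)}{110}\ \le\ r^*(H)\ \le\ 100\,\omega(H).$$
Under every $P\in\mathcal P$, the contrast estimator satisfies $\hat\tau-\tau\in100\mathcal M_H$ with probability at least $1-e^{-H}$.

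One estimator is thus optimal in all seminorms simultaneously, and $\hat\tau-100\mathcal M_H$ is a confidence set valid in finite samples.

We next evaluate $\omega$ under implicit sparsity. For $\lambda\ge0$, define the ridge leverages and the residual degrees of freedom by
$$\ell_i=x_i^\top(\mathbf X^\top\mathbf X+\lambda I)^\dagger x_i,\qquad \nu=\sum_{i=1}^n(1-\ell_i).$$
The next result is proved in Appendix B.

**Theorem 6.2 (Implicit sparsity).** Consider the implicitly sparse linear model under Assumptions 2.1, 2.2 and 4.1. Set $\lambda=H/R^2$, with $\lambda=0$ if $R=\infty$.

(i) If $H\ge Cs\log(e(p+n)/s)$, then for every design with distinct rows and every seminorm,
$$r^*(H)\asymp\sup\Big\{\|\theta\|:\ \theta\in\Theta-\Theta,\ \ \varphi\sum_{i=1}^n(1-\ell_i)(x_i^\top\theta)^2\le H\Big\}.$$

(ii) Take $H=3s\log(ep/s)$. If the rows are distinct and all entries of $\mathbf X$ lie in $[-1,1]$, then
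$$\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E\|\hat\theta-\theta\|_2^2\ \gtrsim\ \min\Big\{\frac{s\log(ep/s)}{\varphi\nu},\ R^2,\ \frac1{\log(8n)}\Big\}.$$

The effective sample size in (ii) is $\varphi\nu$. If $R=\infty$, then $\nu=n-\operatorname{rank}\mathbf X$, which vanishes in the example of Section 1. When $\nu$ is of order $n$, the following result, proved in Appendix C, gives a practical estimator. It does not require a bounded effect.

**Theorem 6.3 (Oracle inequality).** Let Assumptions 2.1, 2.2 and 4.1 hold with $\mu^d(x)=x^\top\beta^d$ and $p\ge2$. Suppose that $\theta=\beta^1-\beta^0$ has at most $s$ nonzero entries, where $s\ge1$. Fix $\lambda\ge0$, $L\ge1$ and $\eta\in(0,1]$. There is $C=C(\varphi,\eta,L)$ for which the following holds.

Suppose that, for some integer $s'$ with $Cs\le s'\le n/(C\log p)$, every $s'$-sparse unit vector $v$ satisfies
$$\|\mathbf Xv\|_2^2\le Ln,\qquad \sum_{i=1}^n(1-\ell_i)\min\{(x_i^\top v)^2,1\}\ge\eta n.\tag{6}$$
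Take $\lambda_1=4\sqrt{Ln\log p}$ in (5). Then, with probability at least $1-2/p-4e^{-n/C}$,
$$\|\hat\theta-\theta\|_2\le C\sqrt{\frac{s\log p}{n}}\ \Big(1+\frac{\lambda\|\beta^0\|_2^2}{s\log p}\Big).$$

The value of $\lambda$ in Theorem 6.2(ii) makes the last factor bounded. To interpret (6), suppose that for some $t\in(0,1]$ and each such $v$, at most $\nu/2$ units have $|x_i^\top v|<t$. The second condition then holds with $\eta=t^2\nu/(2n)$. For such designs, $\nu\gtrsim n$ gives the squared error $s\log p/n$. Conversely, for bounded designs, Theorem 6.2(ii) shows that $\nu=o(n)$ rules out the rate $s\log(ep/s)/n$ whenever that rate is $o(\min\{R^2,1/\log n\})$.

We return to general classes. Let $\gamma_k$ be the supremum of those $\gamma>0$ for which $\mathcal F$ interpolates every vector of $[-\gamma,\gamma]^k$ at some $k$ points of $\mathcal X$, or zero if there is none. This nonincreasing sequence inverts the fat-shattering dimension. Put $\Gamma(m)=\sum_{k\le m}\min(\gamma_k,1)^2$. The remaining results are proved in Appendix D.

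**Theorem 6.4 (Price of the baseline).** Under Assumption 4.2, for every design and the loss $\|\cdot\|_n$,
$$\omega(H)^2\lesssim\frac{H+\Gamma(\lceil\varphi n\rceil)}{\varphi n}\qquad(H\ge3).$$

The number $\gamma_k$ is at most the largest absolute Rademacher complexity of $\mathcal F$ on $k$ points. That complexity is unchanged by taking the closed symmetric convex hull. Hence any uniformly bounded class with worst-case Rademacher complexity $O(k^{-1/2})$, convex or not, adds only $O(\log n)$ to $H$ in this bound.

Finally, let the units be i.i.d. with covariates drawn from an unknown law $P_X$, and let Assumptions 2.1, 2.2 and 4.1 hold conditionally on the covariates. Let $\mathfrak R_n$ be the minimax value of $\mathbb E\|\hat\tau-\tau\|_{L^2(P_X)}^2$, where the supremum also runs over all $P_X$.

**Assumption 6.5 (Complexity exponents).** There are constants $a,b,C_0,c_0>0$ such that:

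(U) Members of $\mathcal T$ are bounded by one on $\mathcal X$. For every $\epsilon>0$, the sup-norm covering number of $\mathcal T$ at radius $\epsilon$ is at most $\exp(C_0\epsilon^{-a})$. Also, $\gamma_k\le C_0k^{-1/b}$ for all $k$.

(L) For every small $\gamma>0$, there are $N\ge c_0\gamma^{-b}$ points at which $\mathcal F$ interpolates all of $[-\gamma,\gamma]^N$. They split into $K\ge c_0\gamma^{-a}$ groups of equal size. For each collection of groups, some member of $\mathcal T$ equals $\gamma$ on those groups and zero on the others.

**Theorem 6.6 (Oracle threshold).** Let Assumption 4.2 hold, with $\varphi$, $\mathcal F$ and $\mathcal T$ fixed. For large $n$, with constants that do not depend on $n$,
$$\text{(U)}\ \Longrightarrow\ \mathfrak R_n\lesssim n^{-\frac2{2+a}}+n^{-\frac2b},\qquad\qquad
\text{(L)}\ \Longrightarrow\ \mathfrak R_n\gtrsim n^{-\frac2{2+a}}+n^{-\frac4{2+a+b}}.$$
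Under both conditions, $\mathfrak R_n\asymp n^{-2/(2+a)}$ if and only if $b\le a+2$.

Condition (L) holds for Hölder balls, by the usual construction with flat-topped bumps. It also holds when $b\ge a$, $x=(w,z)$ ranges over a product space, $\mathcal T$ interpolates at $\gtrsim\gamma^{-a}$ values of $w$ using functions of $w$ alone, and $\mathcal F$ does so at $\gtrsim\gamma^{-b}$ values of $z$ using functions of $z$ alone.

For fixed designs, the term $n^{-2/b}$ cannot be removed. At $n$ of the points in (L), a constant effect of order $n^{-1/b}$ has $\Psi=0$, and Lemma 4.4 makes a multiple of it indistinguishable from zero.

## 7 Related Work

### 7.1 Rates for CATE Estimation

Gao and Han (2020) and Kennedy et al. (2024) derive minimax rates for Hölder classes. Hou and Li (2026) treat rough covariate densities, and Liu and Neykov (2026) treat global loss. For Hölder classes on a common domain, $b=a+2$ is the threshold in this literature when the propensity score has smoothness zero. Theorem 6.6 shows that the threshold does not depend on smoothness or on a covariate density.

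The closest work is Kim (2026), who obtains oracle rates up to logarithms, without a propensity model, when the regressions lie in a ball of a reproducing kernel Hilbert space with bounded kernel. Such a ball has $\gamma_k=O(k^{-1/2})$. Kim's overlap condition is weaker than ours, and that estimator is computationally efficient. Our results cover all symmetric convex classes and also describe the case in which the oracle rate fails.

For dense linear models, Gao and Wang (2022) test for a sparse difference when $p<n$ by projecting out the common coefficients. Program (5) with $\lambda=0$ uses the same projection. Penalizing a dense part by ridge and a sparse part by the Lasso is the idea of Chernozhukov et al. (2017).

### 7.2 Meta-learners and Scalar Targets

The guarantees for R-learners and orthogonal learning involve the error of a propensity estimate (Nie and Wager, 2021; Foster and Syrgkanis, 2023). Under overlap alone, that error need not vanish. For a scalar coefficient, Gu et al. (2026) and Hu and Simchi-Levi (2026) give sharp rates in the worst case over nuisance classes with given error budgets. Theorem 6.1 concerns a function-valued target and is sharp for each class and each design.

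Our contrasts are relatives of the minimax linear weights of Donoho (1994), Armstrong and Kolesár (2021), and Hirshberg and Wager (2021). The lower bounds of Donoho and of Armstrong and Kolesár treat the whole design, including $D$, as fixed, so their least favorable baseline depends on the realized treatments. Lemma 4.4 produces a comparable obstruction with a baseline chosen before the treatments are drawn.

### 7.3 Sources of the Techniques

Correlating a rough propensity score with a rough regression goes back to Robins and Ritov (1997) and Robins et al. (2009). The count of repeated covariate values in Appendix D follows the latter paper and Kennedy et al. (2024). Estimation by tests over a net is due to Le Cam and Birgé (Birgé, 1983), and Goldenshluger et al. (2015) develop tests between convex hypotheses. Ma et al. (2024) study minimax errors at a given confidence level. Lemma D.1 adapts a counting argument of Elton (1983), and the last step of Appendix C follows Bickel et al. (2009).

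## 8 Conclusion

Under overlap alone, the difficulty of estimating a bounded, structured CATE is governed by how well a symmetric convex outcome class interpolates randomly signed effects. For fixed designs and confidence levels satisfying Assumption 5.1, this determines the minimax error up to universal constants.

Several questions remain open. We have no formula for every instance at low confidence. The random-design bounds do not match when $b>a+2$. Our lower bounds use non-Gaussian errors, so a known error law may permit faster rates. An efficient algorithm is given only for linear models.

## Appendix A Proof of Theorem 6.1

We use two standard inequalities throughout the appendices.

**Talagrand's inequality** (Ledoux, 2001, Corollary 4.10). Let $g$ be a convex $B$-Lipschitz function of independent $[0,1]$-valued variables, with median $m$. Then $\mathbb P(|g-m|\ge Bt)\le4e^{-t^2/4}$. Integration gives $\mathbb E(g-m)^2\le16B^2$. For $g\ge0$, it follows that
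$$(\mathbb Eg^2)^{1/2}\le m+4B,\qquad \mathbb P\big\{g\le(\mathbb Eg^2)^{1/2}-4B-Bt\big\}\le4e^{-t^2/4}.\tag{7}$$

**The Bretagnolle–Huber inequality** (Tsybakov, 2009, Lemma 2.6). For any laws $P,Q$ and event $E$,
$$P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.\tag{8}$$

**Lower bound.** Let $h=\tau-\tau'\in\mathcal M_H$. Lemma 4.4 gives $P_0$ and $\bar P$ whose CATEs are at least $\|h\|/55$ apart, with divergence at most $H/100$. Let $r<\|h\|/110$. No estimate is within $r$ of both CATEs. By (8), any estimator errs by more than $r$ with probability at least $\frac14e^{-H/100}>e^{-H}$, either under $P_0$ or under some component of $\bar P$. Taking the supremum over $h$ gives $r^*(H)\ge\omega(H)/110$.

**Separation under the realized assignment.** Fix $u\in\mathcal N$ and put $g(D)=\operatorname{dist}(D\circ u,2\mathcal F)$. This function is convex and $2$-Lipschitz. If $D'$ is an independent copy of $D$, then
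$$g(D)+g(D')\ge\operatorname{dist}\big((D-D')\circ u,\,4\mathcal F\big)=4\operatorname{dist}\big((D-D')\circ u/4,\,\mathcal F\big).$$

The variable $D_i-D_i'$ takes each of the values $\pm1$ with probability $e(x_i)(1-e(x_i))\ge\varphi/2$. For convex $\phi$, the quantity $q\phi(1)+q\phi(-1)+(1-2q)\phi(0)$ is nondecreasing in $q$. We may therefore replace $D_i-D_i'$ by $\zeta_i$, one coordinate at a time, without increasing the mean squared distance. This yields $(\mathbb Eg^2)^{1/2}\ge2\Psi(u/4)$.

Apply (7) with $B=2$ and $t=\sqrt{12H}$, and note that $8+2\sqrt{12H}\le12\sqrt H$. Outside an event of probability at most $4e^{-2H}$,
$$\operatorname{dist}(D\circ u,2\mathcal F)\ge2\Psi(u/4)-12\sqrt H\qquad\text{for all }u\in\mathcal N.\tag{9}$$

**Concentration of the errors.** Given $D$, the $w_u$ are fixed vectors of norm at most one, and the $\varepsilon_i$ are independent and sub-Gaussian. Outside an event of probability at most $2e^{-2H}$, we have $|\langle w_u,\varepsilon\rangle|\le\sqrt{6H}$ for all $u\in\mathcal N$. The two exceptional events have total probability at most $6e^{-2H}\le e^{-H}$. We work on their complement.

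**Upper bound.** By (3), the true $\tau$ satisfies (4), so $\hat\tau$ does too. Put $h=\hat\tau-\tau$. Subtracting the two sets of inequalities and using $b_u\ge0$ gives
$$\langle w_u,D\circ th\rangle\le2b_u+6\sqrt H\qquad(u\in\mathcal N,\ 0\le t\le1).\tag{10}$$

Suppose that $\Psi(h/100)>\sqrt H$. Choose $t\in(0,1)$ with $\Psi(th/100)=\sqrt H$. Then $th\in\Delta\cap100\mathcal M_H$, so some $u\in\mathcal N$ has $\|u-th\|_2\le25\sqrt H$. By (3) and (10),
$$\operatorname{dist}(D\circ u,2\mathcal F)\le6\sqrt H+25\sqrt H=31\sqrt H .$$

On the other hand, (1) gives $\Psi(th/4)\ge25\sqrt H$. Since $\Psi$ is $\frac12$-Lipschitz, $\Psi(u/4)\ge(25-25/8)\sqrt H$. By (9), the same distance is at least $31.75\sqrt H$, a contradiction. Hence $h/100\in\mathcal M_H$ and $\|h\|\le100\,\omega(H)$. ∎

The upper bound does not use distinctness of the covariates.

## Appendix B Proof of Theorem 6.2

Let $A=I-\mathbf X(\mathbf X^\top\mathbf X+\lambda I)^\dagger\mathbf X^\top$. Then $0\preceq A\preceq I$, $A_{ii}=1-\ell_i$, and
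$$v^\top Av=\min_\beta\big\{\|v-\mathbf X\beta\|_2^2+\lambda\|\beta\|_2^2\big\}.\tag{11}$$
Put $Q(\theta)=\varphi\sum_iA_{ii}(x_i^\top\theta)^2$. This is the mean of $v^\top Av$ for $v=\zeta\circ\mathbf X\theta$.

**Lemma B.1.** Let $H\ge3$, $\lambda=H/R^2$ and $\theta\in\Theta-\Theta$. If $\Psi(\mathbf X\theta)^2\le H$, then $Q(\theta)\le2H$. If $Q(\theta)\le H$, then $\Psi(\mathbf X\theta/12)^2\le H$.

*Proof.* By (11), $v^\top Av\le\operatorname{dist}^2(v,\mathcal F)+H$. Taking expectations proves the first claim.

For the second, let $v=\zeta\circ\mathbf X\theta/2$. By Markov's inequality, $v^\top Av\le H$ with probability at least $3/4$. On that event, the minimizer in (11) has norm at most $R$, so $\operatorname{dist}(v,\mathcal F)\le\sqrt H$. This distance is a convex $2$-Lipschitz function of the variables $(\zeta_i+1)/2\in[0,1]$. By (7), $\Psi(\mathbf X\theta/2)\le\sqrt H+8\le6\sqrt H$. Now apply (1). ∎

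**Part (i).** The value vectors of $\Delta$ have norm at most $2\sqrt n$ and lie in $\binom p{2s}$ subspaces of dimension at most $2s$. For $H\ge s$, the logarithm of their covering number at radius $\sqrt H/8$ is at most
$$2s\log\frac{ep}{2s}+2s\log\big(1+32\sqrt{n/s}\big)\le Cs\log\frac{e(p+n)}s .$$
Thus Assumption 5.1 holds. By Lemma B.1, $\omega(H)$ lies between $1/12$ and $\sqrt2$ times the supremum in (i). Theorem 6.1 completes the proof.

**Part (ii).** Since $s\le p/4$, there are $J\ge2$ subsets of $\{1,\dots,p\}$ of size $s$, with pairwise symmetric differences at least $s/2$ and $\log J\ge cs\log(ep/s)$ (Massart, 2007, Lemma 4.10). Let
$$r^2=\min\Big\{\frac H{2\varphi\nu},\ R^2,\ \frac1{2\log(8n)}\Big\}.$$

On one of these supports, give $\theta$ independent uniform entries $\pm r/\sqrt s$. Then $\mathbb EQ(\theta)\le\varphi\nu r^2\le H/2$, so $Q(\theta)\le H$ with probability at least $1/2$. Hoeffding's inequality gives $\mathbb P(\|\mathbf X\theta\|_\infty>1)\le2ne^{-1/(2r^2)}\le1/4$. Each support therefore carries some $\theta_j\in\Theta$ with $Q(\theta_j)\le H$. The vectors $0,\theta_1,\dots,\theta_J$ are pairwise at least $r/\sqrt2$ apart.

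Apply Lemma 4.4 with $\tau'=0$ and $\tau(x)=c_1x^\top\theta_j$. This gives mixtures $\bar P_j$ and one common law $P_0$. By Lemma B.1 and (1), a small universal $c_1$ ensures $\mathrm{KL}(\bar P_j\|P_0)\le(\log J)/16$ for all $j$.

Under this bound, Fano's inequality (Tsybakov, 2009, Theorem 2.5) says that every estimator errs by at least half the minimal separation, with probability at least $1/4$, under one of the $J+1$ laws. The separation is at least $c_1r/(55\sqrt2)$, so the risk is at least $cr^2$. ∎

## Appendix C Proof of Theorem 6.3

Let $Z=A^{1/2}\operatorname{diag}(D)\mathbf X$, with $A$ as in Appendix B. By (11), $\hat\theta$ minimizes $\|A^{1/2}Y-Z\theta\|_2^2+2\lambda_1\|\theta\|_1$. Moreover,
$$A^{1/2}Y=Z\theta+z+A^{1/2}\varepsilon,\qquad z=A^{1/2}\mathbf X\beta^0,\qquad \|z\|_2^2\le\lambda\|\beta^0\|_2^2 .$$

**Sparse eigenvalues.** Put $\alpha=\sqrt{\varphi\eta}/8$ and $B=\sqrt{2L/\eta}$. Fix an $s'$-sparse unit vector $v$, and let $h=\mathbf Xv$ and $I=\{i:|h_i|\le B\}$. By (6), $|I^c|\le\eta n/2$, and hence $\sum_{i\in I}A_{ii}h_i^2\ge\eta n/2$.

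Condition on the treatments outside $I$. Then $\|Zv\|_2$ is a convex $B$-Lipschitz function of the remaining treatments. Its second moment is at least
$$\sum_{i\in I}A_{ii}h_i^2\operatorname{Var}(D_i)\ge\varphi\eta n/4=16\alpha^2n .$$
For large $C$ we have $\alpha\sqrt n\ge4B$. So (7) gives $\|Zv\|_2\ge2\alpha\sqrt n$ except with probability $4e^{-\alpha^2n/(4B^2)}$.

Take an $\alpha/\sqrt L$-net of the unit sphere on each support, with at most $(3p\sqrt L/\alpha)^{s'}$ points in all. Since $\|Z\delta\|_2\le\|\mathbf X\delta\|_2$ for every $\delta$, a union bound shows that, with probability at least $1-4e^{-n/C}$,
$$\alpha\sqrt n\,\|v\|_2\le\|Zv\|_2\le\sqrt{Ln}\,\|v\|_2\qquad\text{for all }s'\text{-sparse }v .$$

Split any $\delta\in\mathbb R^p$ into blocks of $s'$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks after the first sum to at most $\|\delta\|_1/\sqrt{s'}$. Therefore
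$$\|\delta\|_2\le\frac{\|Z\delta\|_2}{\alpha\sqrt n}+\Big(1+\frac{\sqrt L}\alpha\Big)\frac{\|\delta\|_1}{\sqrt{s'}}.\tag{12}$$

**Basic inequality.** Given $D$, each coordinate of $Z^\top A^{1/2}\varepsilon$ is sub-Gaussian with variance proxy $Ln$. All are at most $\lambda_1/2$ in absolute value with probability at least $1-2/p$. On this event, put $\delta=\hat\theta-\theta$ and compare the criterion at $\hat\theta$ and $\theta$. We obtain
$$\tfrac12\|Z\delta\|_2^2+\lambda_1\|\delta\|_1\le2\|z\|_2^2+4\lambda_1\sqrt s\,\|\delta\|_2 .$$

If $\|\delta\|_2\le\|z\|_2^2/(\lambda_1\sqrt s)$, the claimed bound holds. Otherwise, the right side is at most $6\lambda_1\sqrt s\|\delta\|_2$, so $\|\delta\|_1\le6\sqrt s\|\delta\|_2$. For $s'\ge144(1+\sqrt L/\alpha)^2s$, inequality (12) gives
$$\tfrac14\alpha^2n\|\delta\|_2^2\le\|Z\delta\|_2^2\le12\lambda_1\sqrt s\,\|\delta\|_2 .$$
Hence $\|\delta\|_2\le48\lambda_1\sqrt s/(\alpha^2n)$, which again gives the claim. ∎

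## Appendix D Proofs of Theorems 6.4 and 6.6

Let $\xi$ be a vector of independent uniform signs. A subscript $B$ denotes restriction to a set $B$ of units. We use the Sauer–Shelah lemma: a family of sign patterns on $m$ points that shatters no $k$ points has at most $\sum_{j<k}\binom mj$ members.

**Lemma D.1.** Suppose that $|B|=m\ge1$ and $|h_i|\ge t>2\gamma_{\lceil m/32\rceil}$ for all $i\in B$. Then $\mathbb E\operatorname{dist}^2(\xi_B\circ h_B,\mathcal F_B)\ge mt^2/512$.

*Proof.* The expectation is convex and even in each $h_i$, so we may take $h_i=t$. Call a sign pattern $\xi$ *close* if its squared distance is less than $mt^2/128$. For a close pattern, some $f\in\mathcal F$ has $\xi_if_i\ge t/2$ outside a set $E\subset B$ of fewer than $m/32$ units.

Fix $E$, and consider the patterns on $B\setminus E$ that $\mathcal F$ realizes with margin $t/2$. Suppose that they shatter a set $I$. The convex hull of the witnesses, restricted to $I$, has support function at least $(t/2)\|\cdot\|_1$. It therefore contains $[-t/2,t/2]^I$. By the assumption on $t$, this forces $|I|<\lceil m/32\rceil$.

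The binary entropy bound gives $\sum_{j\le m/32}\binom mj\le2^{0.201m}$. Counting the choices of $E$, the signs on $E$ and the signs off $E$, we find at most
$$2^{0.201m}\cdot2^{m/32}\cdot2^{0.201m}\le2^{m/2}$$
close patterns. A uniform pattern is thus close with probability at most $2^{-1/2}<3/4$, which proves the lemma. ∎

**Proof of Theorem 6.4.** Let $h\in\mathcal M_H$. Condition on the set $U=\{i:\zeta_i\ne0\}$, on which the $\zeta_i$ are uniform signs. Label $U$ as $1,\dots,|U|$ so that $|h_i|$ is nonincreasing. For each $j\ge0$ with $2^{j+1}\le|U|$, let $B_j=\{2^j,\dots,2^{j+1}-1\}$ and $t_j=|h_{2^{j+1}}|\le2$. Then
$$\|h_U\|_2^2\le4+\sum_j2^{j+1}t_j^2 .$$

The blocks are disjoint, so $\operatorname{dist}^2(\zeta\circ h,\mathcal F)$ is at least the sum of the squared distances on the blocks. By Lemma D.1, the terms with $t_j>2\gamma_{\lceil2^j/32\rceil}$ sum to at most $1024\,\mathbb E[\operatorname{dist}^2(\zeta\circ h,\mathcal F)\mid U]$. The other terms sum to at most
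$$8\sum_j2^j\min(\gamma_{\lceil2^j/32\rceil},1)^2\le C\,\Gamma(|U|),$$
because $\gamma_k$ is nonincreasing.

The linear interpolation of $\Gamma$ is concave and nondecreasing. Averaging over $U$ gives
$$\varphi\|h\|_2^2\le4+1024H+C\,\Gamma(\lceil\varphi n\rceil).\qquad∎$$

**Upper bound in Theorem 6.6.** Let $H=C_1n^{a/(2+a)}$ and $\rho=\sqrt{H/n}$. For large $C_1$, condition (U) provides a deterministic sup-norm $\rho$-net $\mathcal N\subset\Delta$ with at most $e^H$ members. It is a valid net in step (I) for every realization of the covariates.

Condition on the covariates and apply the upper bounds of Theorems 6.1 and 6.4. Since $\Gamma(n)\lesssim1+\log n+n^{1-2/b}$, with probability at least $1-e^{-H}$,
$$\|\hat\tau-\tau\|_n^2\lesssim n^{-2/(2+a)}+n^{-2/b}.$$

It remains to pass to the population norm. For $u\in\mathcal N$ with $\|u\|_{L^2(P_X)}\ge8\rho$, the multiplicative Chernoff bound for $u^2/4\in[0,1]$ gives
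$$\mathbb P\big(\|u\|_n^2\le\tfrac12\|u\|_{L^2(P_X)}^2\big)\le\exp\big(-n\|u\|_{L^2(P_X)}^2/32\big)\le e^{-2H}.$$
So, with probability at least $1-e^{-H}$, every $h\in\Delta$ satisfies $\|h\|_{L^2(P_X)}\le\sqrt2\|h\|_n+9\rho$. The squared loss never exceeds four, and the bound in expectation follows.

**Lower bound in Theorem 6.6.** Take $\gamma=\max\{n^{-1/(2+a)},n^{-2/(2+a+b)}\}$, and let $P_X$ be uniform on the $N$ points of (L). For $\sigma\in\{0,1\}^K$, let $h_\sigma\in\mathcal T$ equal $\gamma\sigma_k$ on group $k$.

Use the construction of Lemma 4.4 with $\tau=h_\sigma$, $\tau'=0$, and one variable $\zeta_j$ for each of the $N$ points. By (L), $f_\zeta$ can interpolate $\zeta\circ h_\sigma$ exactly. By (2), a unit at point $j$ then has $D\sim\mathrm{Bernoulli}(\pi(\zeta_j))$ and $Y=S+G$, where $S\in\{\pm1/2\}$ has conditional mean $(\zeta_j-m_D)h_\sigma(x_j)/10$. Let $\bar P_\sigma$ be the law of the $n$ observations, averaged over $\zeta$.

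Let $\sigma$ and $\sigma'$ differ only in that $\sigma_k=1$ and $\sigma_k'=0$. Condition on the covariates, and let $n_j$ be the number of units at point $j$. The data at different points are independent under both mixtures, and they have the same law outside group $k$. Inside that group there are two cases.

- If $n_j\le1$, the laws agree, because $\mathbb E[\zeta_j-m_D\mid D]=0$.
- If $n_j\ge2$, condition also on $\zeta_j$ and the treatments. Each $S$ has mean at most $\gamma/5$ in absolute value under $\sigma$, and mean zero under $\sigma'$. Bounding KL by $\chi^2$ shows that the divergence at this point is at most $n_j\gamma^2$.

We have $\mathbb E[n_j\mathbf 1\{n_j\ge2\}]\le\min\{n/N,\,n^2/N^2\}$, and the group has $N/K$ points. Therefore
$$\mathrm{KL}(\bar P_\sigma\|\bar P_{\sigma'})\le\gamma^2\min\Big\{\frac nK,\frac{n^2}{NK}\Big\}\lesssim\min\{n\gamma^{2+a},\,n^2\gamma^{2+a+b}\}\le1 .$$

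For any estimator, let $\bar\tau_k$ be its average over group $k$. By Jensen's inequality, the squared loss is at least $K^{-1}\sum_k(\bar\tau_k-c_\varphi\gamma\sigma_k)^2$. By (8), for each pair of neighbors as above, the probabilities of an error of at least $c_\varphi\gamma/2$ in coordinate $k$ sum to at least a positive constant. Averaging over $\sigma$ gives $\mathfrak R_n\gtrsim\gamma^2$.

If $b\le a+2$, both bounds have order $n^{-2/(2+a)}$. If $b>a+2$, then $4/(2+a+b)<2/(2+a)$, so the lower bound is of strictly larger order. ∎
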